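# The Exact Cost of an Inaccurate Covariance in Differentially Private Least Squares and Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares under $(\varepsilon,\delta)$-differential privacy when the design covariance $\Sigma_x$ is known only through a proxy $\Sigma$ with $\Sigma\preceq\Sigma_x\preceq C\Sigma$. In a Gaussian linear model, Wang and Banerjee (2026) bound the privacy error of their estimator by $O(p^3\log(1/\delta)/(n^2\varepsilon^2))$, which diverges when $n\ll p^{3/2}$. We find the exact limit of the minimax error in that range for bounded, possibly misspecified data. We assume that whitened covariates and responses are bounded by a radius of order $\sqrt p$, that the best linear predictor has norm at most one, and that its residual has second moment at most $\sigma^2\le1$. For $p=n^\beta$, fixed $\varepsilon$ and $C$, and inverse-polynomial $\delta=O(1/n)$, the minimax excess prediction error tends to $0$ if $\beta<2/3$ and to exactly $(C-1)\sigma^2$ if $2/3<\beta<1$. Thus any fixed inaccuracy in the proxy creates a barrier at $n=p^{3/2}$, and an exact covariance removes it. In the same range, the optimal approximation factor for ridge regression with penalty $\alpha$ is $(C+\alpha)/(1+\alpha)$. A polynomial-time estimator attains these constants up to any fixed additive error. It filters the privacy noise through the curvature that the unclipped records lack.

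## 1. Introduction

Private regression procedures often begin by whitening the covariates with a covariance matrix taken from public data. That matrix is rarely exact, and its inaccuracy is usually absorbed into the constants of an error bound. We show that in high dimension it can decide whether consistent estimation is possible, and we compute its cost exactly.

**Differential privacy and the covariance proxy.** An estimator $\tilde\theta$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr(\tilde\theta(Z)\in E)\le e^\varepsilon\Pr(\tilde\theta(Z')\in E)+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one record.

Wang and Banerjee (2026) take a proxy with $\Sigma\preceq\Sigma_x\preceq C\Sigma$. They whiten, clip at $R_x=R_y=(p+\sqrt{2p\log n})^{1/2}$, boost the Gram matrix to a curvature floor, and perturb the ridge solution. In a Gaussian linear model with $p=n^\beta$, their Theorem 3.5 gives the error

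$$O\Big(\frac pn+\frac{p^3\log(1/\delta)}{n^2\varepsilon^2}\Big).\tag{1}$$

This rate does not depend on Gaussianity or on a correct linear model (Theorem 4.2). We ask how far it can be improved in that generality, especially for $\beta>2/3$, where it diverges.

**Risk metric.** We work in whitened coordinates, so $\Sigma=I$. For a distribution of $(x,y)$ on $\mathbb R^p\times\mathbb R$, write

$$\Sigma_x=\mathbb E[xx^\top],\qquad \mathcal R_\alpha(\theta)=\mathbb E(y-x^\top\theta)^2+\alpha\|\theta\|^2,\qquad \theta^*=\arg\min\mathcal R_0 .$$

Let $\mathcal P$ be the class of distributions satisfying

$$I\preceq\Sigma_x\preceq CI,\qquad \|x\|,|y|\le R_x\ \text{a.s.},\qquad \|\theta^*\|\le1,\qquad \mathcal R_0(\theta^*)\le\sigma^2 .$$

With $\|v\|_H^2=v^\top Hv$, the excess prediction error of $\theta$ is $\|\theta-\theta^*\|_{\Sigma_x}^2=\mathcal R_0(\theta)-\mathcal R_0(\theta^*)$. The minimax error from $n$ i.i.d. records is

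$$\mathfrak M_n=\inf_{\tilde\theta\ \text{is}\ (\varepsilon,\delta)\text{-DP}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\tilde\theta-\theta^*\|^2_{\Sigma_x}.$$

All statements about $\mathcal P$ use the following regime, which includes the radius of Wang and Banerjee.

> **(A)** The constants $C\ge1$, $\sigma\in(0,1]$ and $\varepsilon,\beta\in(0,1)$ are fixed. As $n\to\infty$, we have $p=\lfloor n^\beta\rfloor$, $\ p+\sqrt p\le R_x^2=O(p)$, $\ \delta=O(1/n)$ and $\log(1/\delta)=n^{o(1)}$.

**Relation to the Gaussian linear model.** Light tails already allow $p^3$ in (1) to be reduced to $p^2$, up to logarithms (Varshney et al., 2022; Brown et al., 2024). Those methods rely on all residuals being small. In $\mathcal P$, a $1/p$ fraction of the records can carry the whole signal and have residuals of order $\sqrt p$. Our lower bounds use such distributions and do not apply to the Gaussian model.

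**Our contributions.** Under (A), we prove

$$\lim_{n\to\infty}\mathfrak M_n=\begin{cases}0,&\beta<2/3,\\[2pt] (C-1)\,\sigma^2,&2/3<\beta<1.\end{cases}\tag{2}$$

For every $C>1$, the threshold $\beta=2/3$ in (1) therefore cannot be moved. For $C=1$, consistent private estimation is possible for every $\beta<1$.

The main work is the upper bound. We give a polynomial-time estimator that is private on all datasets. Its accuracy guarantee holds on every sufficiently large fixed dataset with covariate norms of order $\sqrt p$, a well-conditioned Gram matrix, and a bounded mean squared response, for any $\beta<1$. Rescaling one release gives the approximation factor $(C+\alpha)/(1+\alpha)$ for all ridge penalties $\alpha$ at once, up to an arbitrarily small additive error. This factor is optimal for $2/3<\beta<1$.

### 1.1. Related Work

For bounded data, the standard baseline is sufficient statistics perturbation (Wang, 2018), recently refined by Lev et al. (2026). On $\mathcal P$, the guarantees of both methods diverge when $n\ll p^{3/2}$. Cao and Zhang (2025) combine private regression with a public second-moment matrix. Brown et al. (2024) obtain excess empirical error $O(\ell r^2p\log(1/\delta)/(n\varepsilon^2))$ when leverages are at most a sufficiently small $\ell$ and residuals are at most $r$. With $\ell\asymp p/n$ and $r^2\asymp p$, this is again the second term of (1).

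Sample sizes nearly linear in $p$ are known under Gaussian, sub-Gaussian or higher-moment assumptions (Varshney et al., 2022; Liu et al., 2022; Anderson et al., 2025). Cai et al. (2021) prove lower bounds in a well-specified linear model. Chen et al. (2025) treat general bounded designs in a linear model, up to polynomial factors in $p$. To our knowledge, neither the constant in (2) nor consistency on $\mathcal P$ for $C=1$ and $\beta>2/3$ was known.

Our lower bound uses fingerprinting (Bun et al., 2014) with the Beta prior of Steinke and Ullman (2017). Hiding the hard instance in a small fraction of the data follows Bassily et al. (2014) and Barber and Duchi (2014). The order $p^{3/2}$ follows readily from those ideas. Our addition on this side is an instance that gives the sharp constant.

The estimator also borrows several tools:

- Its target inequality (3) has the form used in $H^\infty$ estimation (Hassibi et al., 1996).
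- The system (5) is an upwind scheme (Courant et al., 1952), and we analyze it by the energy method of Friedrichs (1958).
- Records are retired individually, as in Feldman and Zrnic (2021).
- Matrices are accessed through noisy products, as in Hardt and Price (2014).
- A matrix function is written as an average of unitary evolutions, as in Childs et al. (2017).

**Roadmap.** Section 2 explains both sides of (2) with one hidden direction. Section 3 constructs the estimator. Section 4 gives the lower bound and the minimax limit. Section 5 treats ridge regression, and Section 6 lists limitations. The proofs are in Appendix A.

## 2. An Appetizer: One Hidden Direction

This section is informal and is not used in the proofs. Let $p\ll n\ll p^{3/2}$, and let $u$ be an unknown unit vector. A fraction $2/p$ of the records are *heavy*: their covariates are sign vectors with mean $\sqrt{p/2}\,u$, and their response is $\sqrt{p/2}$. The other records are *light* and have response $0$. The heavy records give $\mathbb E[xy]=u$ and contribute about $uu^\top$ to $\Sigma_x$. There are only $2n/p\ll\sqrt p$ of them, too few to reveal $u$ privately.

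Suppose first that the light records contribute $G=I$ to $\Sigma_x$. Then $\Sigma_x\approx I+uu^\top$, so $C=2$, $\theta^*\approx u/2$ and $\sigma^2\approx1/2$. The light records carry no information about $u$. A private estimator can do no better than output $0$, and it pays $1/2=(C-1)\sigma^2$.

**Missing curvature.** Suppose instead that $\Sigma_x=I$. The light records must now contribute $G\approx I-uu^\top$. The amount by which their Gram matrix must be boosted to reach the floor is

$$(I-G)_+\approx uu^\top ,$$

where $(\cdot)_+$ takes the positive part of each eigenvalue.

The Gaussian mechanism releases $u+\nu\zeta$ with $\nu\approx p/n$ and $\zeta\sim\mathcal N(0,I)$. The noise has norm $p^{3/2}/n\gg1$. Multiplying by $(I-G)_+$ keeps $u$ and removes almost all of this noise. The product uses only light records, for which $x^\top(\nu\zeta)$ is of order $p^{3/2}/n\ll\sqrt p$. It can therefore be released with much less noise than the first statistic, and the step can be repeated.

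In general, records are heavy at many scales, and the matrices $(I-G)_+$ at different scales do not commute. Which records are heavy also depends on the vectors being multiplied. The next section handles these difficulties without losing a constant factor.

## 3. Layered Differentially Private Least Squares

### 3.1. The Layered Estimator

Fix a dataset, and let

$$S=\frac1n\sum_i x_ix_i^\top,\qquad L(\theta)=\frac1n\sum_i(y_i-x_i^\top\theta)^2 .$$

Call the dataset *regular* if $\|x_i\|\le R_x$ for all $i$, $\ I\preceq S\preceq CI$, and $L(0)\le1$. We look for a point $u$ that approximately satisfies

$$\|u-\theta\|^2\le L(\theta)\qquad\text{for all }\theta\in\mathbb R^p.\tag{3}$$

The next lemma shows that (3) implies $L(u)\le C\min L$.

**Lemma 3.1.** *Let $q(\theta)=q_0+\|\theta-\theta_0\|_H^2$ with $0\preceq H\preceq c_2I$, and let $0<c_1\le c_2$. If $c_1\|u-\theta\|^2\le q(\theta)$ for all $\theta$, then $q(u)\le(c_2/c_1)\,q_0$.*

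**Estimator.** Take nested sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_J=[n]$, where larger sets admit heavier records. Define

$$G_s=\frac1n\sum_{i\in A_s}x_ix_i^\top,\qquad b_s=\frac1n\sum_{i\in A_s}x_iy_i,\qquad B_s=(I-G_s)_+ .$$

On a regular dataset $B_J=0$. For vectors $u_1,\dots,u_J\in\mathbb R^p$, set

$$F_0=-u_1,\qquad F_s=G_su_s-u_s-b_s+B_s(u_s-u_{s+1}),\tag{4}$$

with the last term omitted for $s=J$. Given $\gamma\in(0,1]$, consider the linear system

$$F_s-F_{s-1}+\gamma u_s=0,\qquad s=1,\dots,J.\tag{5}$$

The estimate is $u_1$. Records outside $A_s$ affect the first $s$ equations only through $B_su_{s+1}$. Their influence, and later their privacy noise, must therefore pass through the missing curvature of $A_s$.

**Lemma 3.2.** *On a regular dataset, (5) has a unique solution for any nested sets as above, and*

$$\|u_1-\theta\|^2\le L(\theta)+\tfrac{J\gamma}2\|\theta\|^2\qquad\text{for all }\theta.\tag{6}$$

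*Let $\eta=\gamma/(25C^2)$. After $T$ simultaneous updates $u_s\leftarrow u_s-\eta(F_s-F_{s-1}+\gamma u_s)$ started from zero, the distance to the solution is at most $(\sqrt C/\gamma)\,(1-\eta\gamma)^{T/2}$.*

### 3.2. The Private Layered Estimator

We use $\rho$-zero-concentrated DP ($\rho$-zCDP) and three facts from Bun and Steinke (2016). Gaussian noise of standard deviation $\nu$ on a query of $\ell_2$-sensitivity $\Delta$ gives $\Delta^2/(2\nu^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Given $\kappa\in(0,1)$ and positive integers $T,M$, put

$$m=\lceil n^{\kappa/10}\rceil,\qquad J=\lceil5/\kappa\rceil+2,\qquad h=m^{-2},\qquad Q=3MTJm^3,$$

$$\tau_s=m^{s-1},\qquad \nu_s=\frac{R_x\tau_s}{n}\sqrt{2Q/\rho}.$$

The algorithm keeps the sets $A_s$ secret and reads the data through two kinds of *level-$s$ queries*. Below, $\mathbf i=\sqrt{-1}$, and $\zeta,\zeta'$ are fresh draws from $\mathcal N(0,I_p)$.

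- $\mathsf{Label}_s$ returns $\frac1n\sum_{i\in A_s}x_iy_i+\nu_s\zeta$.
- $\mathsf{Mult}_s(v)$, for $v\in\mathbb C^p$, permanently deletes from $A_1,\dots,A_s$ every $i$ with $|x_i^\top v|>\tau_s$. It then returns $\frac1n\sum_{i\in A_s}x_ix_i^\top v+\nu_s(\zeta+\mathbf i\zeta')$.

To apply $B_s$, we use Fejér's identity

$$(1-\lambda)_+=\int_0^\infty\cos(\lambda t)\,\varphi(t)\,dt\quad(\lambda\ge0),\qquad \varphi(t)=\frac{2(1-\cos t)}{\pi t^2}.\tag{7}$$

The function $\varphi$ is a probability density with $\int_t^\infty\varphi\le2/t$. Let $\pi_k=\int_{(k-1)h}^{kh}\varphi$. For $v\in\mathbb R^p$, define

$$v_0=v,\qquad v_k=v_{k-1}+\mathbf ih\,\mathsf{Mult}_s(v_{k-1}),\qquad \mathsf{Boost}_s(v)=\operatorname{Re}\sum_{k=1}^{m^3}\pi_kv_k .$$

Apart from the noise, each step is nearly unitary. This keeps the computation stable when records are deleted in the middle of it.

---

**Algorithm 1** Layered DP Least Squares

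**Require:** Data $\{(x_i,y_i)\}_{i=1}^n$, privacy $\rho$, radius $R_x$, constants $\kappa,\gamma,\eta,T,M$.

1. Set $A_s\leftarrow\{i:\|x_i\|\le R_x,\ |y_i|\le\tau_s\}$ for $s\in[J]$.
2. For each run $r=1,\dots,M$, without resetting the sets $A_s$:
   - Set $u_s\leftarrow0$ and $\tilde b_s\leftarrow\mathsf{Label}_s$ for $s\in[J]$.
   - Repeat the following two steps $T$ times.
     - Set $F_0\leftarrow-u_1$ and $F_s\leftarrow\operatorname{Re}\mathsf{Mult}_s(u_s)-u_s-\tilde b_s+\mathsf{Boost}_s(u_s-u_{s+1})$ for $s\in[J]$, omitting the last term for $s=J$.
     - Set $u_s\leftarrow u_s-\eta(F_s-F_{s-1}+\gamma u_s)$ for $s\in[J]$.
   - Set $\theta^{(r)}\leftarrow u_1$.
3. Return $\tilde\theta=\frac1M\sum_r\theta^{(r)}$.

---

The runs are repeated because deletions change the system being solved. Since the sets only shrink, deletions can seriously disturb only a bounded number of runs.

**Theorem 3.3.** *For all $\kappa,\xi\in(0,1)$ and $C\ge1$, there are constants $\gamma,\eta,T,M,n_0$, depending only on $(\kappa,\xi,C)$, with the following properties.*

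- *Algorithm 1 is $\rho$-zCDP on all datasets and uses $O(n^{1+\kappa}p)$ arithmetic operations.*
- *Suppose $n\ge n_0$ and $R_x^2\le\sqrt\rho\,n^{1-\kappa}$. On every regular dataset, with probability at least $1-1/n$,*

$$\|\tilde\theta-\theta\|^2\le L(\theta)+\xi\,(1+\|\theta\|^2)\qquad\text{for all }\theta\in\mathbb R^p.\tag{8}$$

When $R_x^2\asymp p$, the sample requirement is $n^{1-\kappa}\gtrsim p/\sqrt\rho$, with $\kappa$ arbitrarily small. Individual responses and residuals need no bound beyond $L(0)\le1$.

### 3.3. The Layered Estimator with Inaccurate Covariance

After rescaling, a sample from $P\in\mathcal P$ is regular with probability close to one. Theorem 3.3 and Lemma 3.1 then give the following.

**Theorem 3.4.** *Assume (A). For every fixed $\xi>0$ there is a polynomial-time $(\varepsilon,\delta)$-DP estimator such that, for all large $n$ and all $P\in\mathcal P$,*

$$\mathbb E\|\tilde\theta-\theta^*\|_{\Sigma_x}^2\le(C-1)\,\mathcal R_0(\theta^*)+\xi .$$

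The estimator does not use $\sigma$, and the proof does not use the bound $|y|\le R_x$.

## 4. The Optimality of the Constant $C-1$

**Theorem 4.1.** *Assume (A) and $C>1$.*

- *If $\beta>2/3$, then $\liminf_n\mathfrak M_n\ge(C-1)\sigma^2$.*
- *If $\beta<2/3$, then $\mathfrak M_n\ge c_0\,p^3/(n^2\varepsilon^2)$ for all large $n$, where $c_0>0$ is an absolute constant.*

Combining the upper and lower bounds gives our main result.

**Theorem 4.2.** *Assume (A).*

- *If $\beta>2/3$, then $\mathfrak M_n\to(C-1)\sigma^2$.*
- *If $\beta<2/3$, then the estimator of Wang and Banerjee satisfies (1) uniformly on $\mathcal P$. Hence $\mathfrak M_n\to0$.*

For $C>1$ and $\beta<2/3$, the privacy term in (1) is thus optimal on $\mathcal P$ up to the factor $\log(1/\delta)$. For $\beta>2/3$, the limiting error depends on neither $\beta$ nor $\varepsilon$. More data within this range do not reduce it, but a better proxy does.

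## 5. Generalisation to Ridge Regression

The penalized risk $\mathcal R_\alpha$ has curvature between $1+\alpha$ and $C+\alpha$. For $2/3<\beta<1$, the ratio of these two numbers is the exact price of privacy.

**Theorem 5.1.** *Assume (A).*

*(i) For every fixed $\xi>0$ there is a polynomial-time $(\varepsilon,\delta)$-DP estimator such that, for all large $n$, all $P\in\mathcal P$ and all $\alpha\ge0$,*

$$\mathbb E\,\mathcal R_\alpha\Big(\frac{\tilde\theta}{1+\alpha}\Big)\le\frac{C+\alpha}{1+\alpha}\,\min\mathcal R_\alpha+\xi .$$

*(ii) Let $\beta>2/3$ and $C>1$. Fix $\alpha\ge0$ and $1\le\Gamma<\frac{C+\alpha}{1+\alpha}$. Every sequence of $(\varepsilon,\delta)$-DP estimators $\hat\theta$ satisfies*

$$\liminf_n\ \sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal R_\alpha(\hat\theta)-\Gamma\min\mathcal R_\alpha\big)>0 .$$

In part (i), the penalty enters only through post-processing. In this range, regularization and privacy can therefore be decoupled completely, with no loss in the worst-case approximation factor.

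## 6. Limitations

The constants $M$ and $n_0$ in Theorem 3.3 are very large. We make no claim of practicality and report no experiments. For $\beta>2/3$, we give no rate for the convergence in (2). We do not determine the limit at $\beta=2/3$ when $C>1$, and we do not treat $p\asymp n$ or pure DP.

# A. Proof of main theorems

We use the following fact repeatedly. If $S\preceq CI$, then for all $A\subseteq[n]$ and $f\in\mathbb C^n$,

$$\Big\|\frac1n\sum_{i\in A}x_if_i\Big\|^2\le\frac Cn\sum_{i\in A}|f_i|^2 .\tag{9}$$

## A.1. Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By enlarging $c_2$ and taking a limit, we may assume $r=c_1/c_2<1$. Put $d=u-\theta_0$ and $t=r/(1-r)$. The hypothesis at $\theta=\theta_0-td$ gives

$$r(1+t)^2\|d\|_H^2\le c_1(1+t)^2\|d\|^2\le q_0+t^2\|d\|_H^2 .$$

Since $r(1+t)^2-t^2=r/(1-r)$, we get $\|d\|_H^2\le(1/r-1)q_0$. $\square$

*Proof of Lemma 3.2.* Let $U_s=(G_s-I)_+$, so that $G_s-I=U_s-B_s$. In particular $U_0=0$, $B_0=I$ and $B_J=0$. Then $F_s=U_su_s-B_su_{s+1}-b_s$ for $0\le s\le J$. The system (5) reads $(\mathcal Tu)_s=b_s-b_{s-1}$, where

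$$(\mathcal Tu)_s=(U_s+B_{s-1}+\gamma I)u_s-B_su_{s+1}-U_{s-1}u_{s-1}.$$

For any $d=(d_1,\dots,d_J)$,

$$2\langle d,\mathcal Td\rangle=2\gamma\|d\|^2+2\sum_{s=1}^J\|d_s\|^2_{U_s+B_{s-1}}-2\sum_{s=1}^{J-1}d_s^\top(U_s+B_s)d_{s+1}.$$

Bound each cross term using $2a^\top Ha'\le\|a\|_H^2+\|a'\|_H^2$ for $H\succeq0$. The matrix that remains on $d_s$ is

$$2(U_s+B_{s-1})-(U_s+B_s)-(U_{s-1}+B_{s-1})=G_s-G_{s-1},$$

plus $U_0+B_0=I$ when $s=1$, and plus $U_J\succeq0$ when $s=J$. Hence

$$2\langle d,\mathcal Td\rangle\ge\|d_1\|^2+\sum_{s=1}^J\|d_s\|^2_{G_s-G_{s-1}}+2\gamma\|d\|^2 .\tag{10}$$

In particular $\mathcal T$ is invertible.

Let $u$ be the solution, fix $\theta$, and put $d_s=u_s-\theta$. The $s$-th block of $\mathcal T(\theta,\dots,\theta)$ is $(G_s-G_{s-1})\theta+\gamma\theta$. Therefore

$$(\mathcal Td)_s=\frac1n\sum_{i\in A_s\setminus A_{s-1}}x_i(y_i-x_i^\top\theta)-\gamma\theta .$$

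We use $2(x_i^\top d_s)(y_i-x_i^\top\theta)\le(x_i^\top d_s)^2+(y_i-x_i^\top\theta)^2$ and $-2d_s^\top\theta\le2\|d_s\|^2+\|\theta\|^2/2$. This gives

$$2\langle d,\mathcal Td\rangle\le\sum_{s=1}^J\|d_s\|^2_{G_s-G_{s-1}}+L(\theta)+2\gamma\|d\|^2+\tfrac{J\gamma}2\|\theta\|^2 .$$

Comparing with (10) proves (6).

For the iteration, (10) gives $\langle d,\mathcal Td\rangle\ge\gamma\|d\|^2$, and $\|\mathcal T\|\le2C+3\le5C$. Thus

$$\|I-\eta\mathcal T\|^2\le1-2\eta\gamma+25C^2\eta^2=1-\eta\gamma.$$

By (9), $\sum_s\|b_s-b_{s-1}\|^2\le C$, so the solution has norm at most $\sqrt C/\gamma$. $\square$

## A.2. Proof of Theorem 3.3

*Proof.* Set $\gamma=\xi/J$ and $\eta=\gamma/(25C^2)$. Choose $T$ so that the iteration error in Lemma 3.2 is at most $\xi/16$, and put $K=5\cdot2^T$. We choose $M$ in step (vi) and $n_0$ last. Throughout, $n$ is large in terms of all these constants.

**(i) Privacy.** Each run makes $J+T(J+(J-1)m^3)\le3TJm^3$ queries, so there are at most $Q$ in total. Each costs $O(np)$ operations, which gives the running time.

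Fix the answers to all earlier queries. They determine the argument of the next query. Whether record $i$ belongs to $A_s$ is then a function of that record alone. Each record in $A_s$ contributes a vector of norm at most $R_x\tau_s/n$ to a level-$s$ answer. The sensitivity is therefore at most $2R_x\tau_s/n$, and the query is $(\rho/Q)$-zCDP. Composition gives $\rho$-zCDP.

From now on the dataset is regular. The sets $A_s$ stay nested, and their Gram matrices have spectra in $[0,C]$. For such matrices $G$, possibly different from factor to factor,

$$\text{any product of at most $m^3$ factors } I+\mathbf ihG\text{ has norm at most }(1+h^2C^2)^{m^3/2}\le2 .\tag{11}$$

The spectral theorem and (7) also give

$$\|I+\mathbf ihG-e^{\mathbf ihG}\|\le h^2C^2,\qquad\Big\|\sum_{k=1}^{m^3}\pi_k\cos(khG)-(I-G)_+\Big\|\le hC+\frac2m .\tag{12}$$

**(ii) The noise.** Define a *reference computation* by running Algorithm 1 with the same Gaussian draws and two changes. Each $\mathsf{Label}_s$ returns only its noise, and each $\mathsf{Mult}_s(v)$ returns $Sv$ plus its noise. Write $v^\circ$ for the reference counterpart of a vector $v$. It is a fixed linear function of the draws, so it is a centered Gaussian vector.

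Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and let $[v^\circ]$ be the largest standard deviation of $v^\circ$ along a unit direction. This is a seminorm, and $[Xv^\circ]\le\|X\|\,[v^\circ]$ for every fixed real-linear map $X$. We claim that

$$[u_s^\circ]=O(m\nu_s),\qquad [v^\circ]=O(m^2\nu_s)\ \text{ for every argument $v$ of }\mathsf{Mult}_s .\tag{13}$$

We use induction over the $T$ iterations of a run. Since $\nu_{s+1}=m\nu_s$, the input $v_0^\circ=u_s^\circ-u_{s+1}^\circ$ of $\mathsf{Boost}_s$ satisfies $[v_0^\circ]=O(m^2\nu_s)$. With $V=I+\mathbf ihS$, (11) gives

$$[v_k^\circ-V^kv_0^\circ]\le2hm^3\nu_s=2m\nu_s,\qquad\text{so}\qquad [v_k^\circ]=O(m^2\nu_s).$$

By (11), (12) and telescoping, $\|V^k-e^{\mathbf ikhS}\|\le2m^3h^2C^2=O(1/m)$. Because $S\succeq I$, we have $(I-S)_+=0$. So (12) yields

$$\Big\|\operatorname{Re}\sum_k\pi_kV^k\Big\|=O(1/m).$$

The vector $v_0^\circ$ is real, so the reference output of $\mathsf{Boost}_s$ has seminorm $O(m\nu_s)$. The same bound follows for $F_s^\circ$, for $F_{s-1}^\circ$, and for the updated $u_s^\circ$. Since $T$ is constant, (13) follows.

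The sample size assumption gives

$$R_x\nu_s\le\tau_s\,n^{-\kappa}\sqrt{2Q}=O(m^{-8.5})\,\tau_s .$$

Also $p\le\operatorname{tr}S\le R_x^2$ and $p\le n$. Apply Gaussian tail bounds to each $x_i^\top v^\circ$ and to each coordinate of $u_1^\circ$. With probability at least $1-O(nm^3)e^{-\Omega(m)}\ge1-1/n$,

$$\max_i|x_i^\top v^\circ|\le m^{-6}\tau_s\ \text{ at every call }\mathsf{Mult}_s(v),\qquad \|u_1^\circ\|\le\frac1m\ \text{ at the end of every run.}\tag{14}$$

The rest of the proof is deterministic on this event.

**(iii) The remainder is bounded.** Write $\bar v=v-v^\circ$. Consider a call $\mathsf{Mult}_s(v)$, and let $G$ be the Gram matrix of $A_s$ after its deletions. The true answer minus the reference answer is

$$G\bar v+e,\qquad e=-\frac1n\sum_{i\notin A_s}x_ix_i^\top v^\circ .$$

For $\mathsf{Label}_s$, the difference is the current $b_s$, which has norm at most $\sqrt C$. We show by induction over the calls that

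$$\|\bar v\|\le K\qquad\text{and}\qquad\|e\|\le m^{-2}.\tag{15}$$

Assume this for all earlier calls. Inside $\mathsf{Boost}_s$,

$$\bar v_k=(I+\mathbf ihG)\bar v_{k-1}+\mathbf ihe,\tag{16}$$

where $G$ and $e$ depend on $k$. By (11), $\|\bar v_k\|\le2\|\bar v_0\|+1$. Suppose an iteration starts with $\max_s\|\bar u_s\|\le W$, where $W\ge1$. Then $\|\bar v_k\|\le5W$ and $\|\bar F_s\|\le8CW$, and the iteration ends with $\|\bar u_s\|\le W+16\eta CW\le2W$. Each run starts from zero. Hence $\|\bar u_s\|\le2^T$, and the current argument satisfies $\|\bar v\|\le K$.

By (14), a record deleted at a level-$s$ call has $|x_i^\top\bar v|>\tau_s/2$. Since $S\preceq CI$, such records form a fraction at most $4CK^2/\tau_s^2$. Initially $A_s$ misses a fraction at most $1/\tau_s^2$, and it loses records only at calls of level at least $s$. So after the current call it misses a fraction at most

$$\frac{1+4CK^2Q}{\tau_s^2}=\frac{O(m^3)}{\tau_s^2}.$$

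Now (9) and (14) give $\|e\|=O(m^{1.5-6})\le m^{-2}$. This proves (15).

Finally, $\tau_J\ge m\sqrt n$, while $|y_i|\le\sqrt n$ and $|x_i^\top\bar v|\le K\sqrt{Cn}$. Hence $A_J=[n]$ throughout, and Lemma 3.2 applies to the sets at any moment.

**(iv) Most runs are quiet.** Let $A_s^r,G_s^r,b_s^r$ be the values at the start of run $r$, with $r=M+1$ denoting the end. For an integer $D$, let $\mathcal W_r$ be the set of vectors

$$(G^r_{s_1}/C)\cdots(G^r_{s_d}/C)\,b^r_{s_0}/\sqrt C,\qquad 0\le d\le D,\quad s_0,\dots,s_d\in[J].$$

They lie in the unit ball. Call run $r$ *$(D,\iota)$-quiet* if $\|(G_s^r-G)w\|\le\iota$ for all $s$, all $w\in\mathcal W_r$, and every Gram matrix $G$ used at level $s$ during that run.

*Claim. The number of runs that are not $(D,\iota)$-quiet is at most a constant $N(C,J,D,\iota)$, independent of $n$, $p$ and $M$.*

Put $a=\iota/(C(D+2))$. Fix $s$ and $f\in\mathbb R^n$ with $\frac1n\sum_if_i^2\le1$, and let

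$$\Phi^r_s(f)=\frac1{n\sqrt C}\sum_{i\in A_s^r}x_if_i .$$

Group the runs by the interval of length $a^2$ that contains $\frac1n\sum_{i\in A_s^r}f_i^2$. The sets $A_s^r$ decrease in $r$, so by (9) the vectors $\Phi^r_s(f)$ in one group are within $a$ of each other. Thus $\{\Phi^r_s(f)\}_r$ has an $a$-net in the unit ball of size at most $1+a^{-2}$.

Both $b_s^r/\sqrt C$ and $G_s^rw/C$, for fixed $\|w\|\le1$, have the form $\Phi_s^r(f)$. The matrices $G_s^r/C$ are contractions. By induction on $d$, the vectors with $d$ matrix factors, taken over all runs, have a $(d+1)a$-net in the unit ball of size at most $(J(1+a^{-2}))^{d+1}$. So $\bigcup_r\mathcal W_r$ has a $(D+1)a$-net $\mathcal V$ in the unit ball whose size depends only on $J$, $D$ and $a$.

For each $w_0\in\mathcal V$ and each $s$, the nonnegative numbers $w_0^\top(G_s^r-G_s^{r+1})w_0$ sum over $r$ to at most $C$. Discard each run in which one of them exceeds $Ca^2$. This discards at most $J|\mathcal V|a^{-2}$ runs. In any other run, $0\preceq G_s^r-G\preceq G_s^r-G_s^{r+1}\preceq CI$, so

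$$\|(G_s^r-G)w_0\|^2\le C\,w_0^\top(G_s^r-G)w_0\le C^2a^2 .$$

For $w\in\mathcal W_r$, it follows that $\|(G_s^r-G)w\|\le Ca+C(D+1)a=\iota$. This proves the claim.

**(v) A quiet run follows the exact iteration.** Fix a run $r$. Let $\hat u_s^{(j)}$, $0\le j\le T$, be the noiseless iterates of Lemma 3.2 for the fixed sets $A_s^r$. The doubling bound in (iii) applies to them as well, so $\|\hat u_s^{(j)}\|\le2^T$.

Let $\omega\in(0,1/4)$ and $t_0=\omega^{-1/2}$. Consider the vectors

$$\hat u_s^{(j)}\qquad\text{and}\qquad e^{\mathbf itG_s^r}\big(\hat u_s^{(j)}-\hat u_{s+1}^{(j)}\big),\qquad j\le T,\quad 0\le t\le t_0 .\tag{17}$$

They arise from $b_1^r,\dots,b_J^r$ through a bounded number of linear combinations and applications of $G_s^r$, $(I-G_s^r)_+$ and $e^{\mathbf itG_s^r}$. On $[0,C]$, approximate $(1-\lambda)_+$ uniformly by a polynomial, and $e^{\mathbf it\lambda}$ by a Taylor polynomial. This gives constants $D$ and $\Lambda$, depending only on $(\omega,C,J,\gamma,T)$, with the following property. Each vector in (17) is within $\omega$ of a linear combination of $\mathcal W_r$ whose coefficients have absolute sum at most $\Lambda$.

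Suppose the run is $(D,\omega/\Lambda)$-quiet. Then for every $v$ in (17) and every $G$ used at level $s$,

$$\|(G_s^r-G)v\|\le(C+1)\omega .\tag{18}$$

Let $\Delta_j=\max_s\|\bar u_s^{(j)}-\hat u_s^{(j)}\|$, so $\Delta_0=0$. In the rest of this step, $O(\cdot)$ depends only on $C$ and $T$. For the call $\mathsf{Mult}_s(u_s)$, (15) and (18) give

$$\|G\bar u_s^{(j)}+e-G_s^r\hat u_s^{(j)}\|=O(\Delta_j+\omega+m^{-2}).$$

For $\mathsf{Boost}_s$, put $\hat v_k=e^{\mathbf ikhG_s^r}(\hat u_s^{(j)}-\hat u_{s+1}^{(j)})$. By (16),

$$\begin{aligned}\bar v_k-\hat v_k={}&(I+\mathbf ihG)(\bar v_{k-1}-\hat v_{k-1})+\mathbf ih(G-G_s^r)\hat v_{k-1}\\&+(I+\mathbf ihG_s^r-e^{\mathbf ihG_s^r})\hat v_{k-1}+\mathbf ihe .\end{aligned}$$

For $kh\le t_0$, the bounds (11), (12), (15) and (18) give

$$\|\bar v_k-\hat v_k\|\le4\Delta_j+O\big(t_0(\omega+m^{-2})\big).$$

The terms with $kh>t_0$ have total weight $O(1/t_0)$, and in them both vectors have norm at most $K$. By (12), $\operatorname{Re}\sum_k\pi_k\hat v_k$ is within $O(1/m)$ of $(I-G_s^r)_+\hat v_0$. For $m\ge t_0$, we conclude that

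$$\Delta_{j+1}=O(\Delta_j+\sqrt\omega+1/m),\qquad\text{and so}\qquad\Delta_T=O(\sqrt\omega+1/m).$$

Fix $\omega$, depending only on $(C,T,\xi)$, so that $\Delta_T+1/m\le\xi/16$ for large $n$. This also fixes $D$, $\Lambda$ and $N=N(C,J,D,\omega/\Lambda)$. None of them depends on $M$.

**(vi) Averaging.** Let $\mathcal K$ be the set of points $u$ such that $\|u-\theta\|^2\le L(\theta)+\frac\xi2\|\theta\|^2$ for all $\theta$. It is closed and convex, and it does not depend on the run. Taking $\theta=0$ shows that it lies in the unit ball. By Lemma 3.2, it contains the exact solution $u_1$ for the starting sets of every run.

By (14), step (v) and the choice of $T$, a quiet run has $\operatorname{dist}(\theta^{(r)},\mathcal K)\le\xi/8$. Every run has $\operatorname{dist}(\theta^{(r)},\mathcal K)\le K+2$. Take $M=\lceil8N(K+2)/\xi\rceil$. Distance to $\mathcal K$ is convex, so some $u\in\mathcal K$ has $\|\tilde\theta-u\|\le\xi/4$. For all $\theta$,

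$$\|\tilde\theta-\theta\|^2\le\|u-\theta\|^2+\tfrac\xi2(1+\|\theta\|)+\tfrac{\xi^2}{16}\le L(\theta)+\xi(1+\|\theta\|^2).\qquad\square$$

## A.3. Proof of Theorems 3.4 and 5.1(i)

*Proof.* Theorem 3.4 is the case $\alpha=0$ of Theorem 5.1(i), which we prove.

**Estimator.** Fix $\iota\in(0,1/2)$ and put $Y^2=(1+C)/\iota$. Run Algorithm 1 on the records $(x_i/\sqrt{1-\iota},\,y_i/Y)$. Use radius $\sqrt2R_x$, ceiling $3C$, accuracy $\iota/(2Y^2)$, and

$$\kappa=\frac{1-\beta}2,\qquad \rho=\frac{\varepsilon^2}{9\log(1/\delta)}.$$

Let $\theta'$ be its output multiplied by $Y/\sqrt{1-\iota}$. Return $\tilde\theta=\theta'$ if $\|\theta'\|\le2C$, and $\tilde\theta=0$ otherwise. This estimator is $(\varepsilon,\delta)$-DP. By (A), the condition $2R_x^2\le\sqrt\rho\,n^{1-\kappa}$ holds for large $n$.

Since $\|\mathbb E[xy]\|=\|\Sigma_x\theta^*\|\le C$, we have

$$\mathcal R_\alpha(u)-\mathcal R_\alpha(0)\ge(1+\alpha)\|u\|^2-2C\|u\| .$$

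So replacing $\theta'$ by $\tilde\theta$ never increases $\mathcal R_\alpha(\,\cdot\,/(1+\alpha))$. After the replacement, this risk is bounded by a constant that depends only on $C$.

**Good event.** Let $g=\frac1n\sum_ix_i(y_i-x_i^\top\theta^*)$. Its summands are centered, so $\mathbb E\|g\|^2\le R_x^2/n\to0$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\Pr(\|S-\Sigma_x\|\ge t)\le2p\exp\Big(-\frac{nt^2}{2R_x^2(C+t/3)}\Big).\tag{19}$$

Also $\mathbb Ey^2\le1+C$, so $\Pr(L(0)>Y^2)\le\iota$.

Let $\mathcal E$ be the event that $\|g\|\le\iota/10$, $\ \|S-\Sigma_x\|\le\iota/10$, $\ L(0)\le Y^2$, and (8) holds for the rescaled data. The second and third conditions make the rescaled data regular. Hence $\Pr(\mathcal E^c)\le2\iota$ for large $n$, uniformly on $\mathcal P$.

**Risk.** Put $\Delta=L(\theta^*)-\mathcal R_0(\theta^*)$. Then

$$L(\theta)=\mathcal R_0(\theta)+\Delta-2g^\top(\theta-\theta^*)+(\theta-\theta^*)^\top(S-\Sigma_x)(\theta-\theta^*).$$

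On $\mathcal E$, the last two terms sum to at most $\frac\iota2(1+\|\theta\|^2)$. Undoing the scaling in (8) therefore gives

$$(1-\iota)\|\theta'-\theta\|^2\le\mathcal R_0(\theta)+\Delta+\iota(1+\|\theta\|^2)\qquad\text{for all }\theta .$$

Let $u=\theta'/(1+\alpha)$. Since $(1+\alpha)\|u-\theta\|^2\le\|\theta'-\theta\|^2+\alpha\|\theta\|^2$, we obtain

$$(1-\iota)(1+\alpha)\|u-\theta\|^2\le q(\theta):=\mathcal R_\alpha(\theta)+\Delta+\iota(1+\|\theta\|^2).$$

Lemma 3.1 yields $q(u)\le\Gamma_\iota\min q$, where

$$\Gamma_\iota=\frac{C+\alpha+\iota}{(1-\iota)(1+\alpha)}.$$

The minimizer of $\mathcal R_\alpha$ has norm at most $\|\theta^*\|\le1$. So on $\mathcal E$,

$$\mathcal R_\alpha(u)\le\Gamma_\iota(\min\mathcal R_\alpha+2\iota)+(\Gamma_\iota-1)\Delta .$$

Because $\mathbb E\Delta=0$ and $\Delta\ge-1$, we have $\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le\Pr(\mathcal E^c)\le2\iota$. Also $\min\mathcal R_\alpha\le1+C$ and $\Gamma_\iota=\frac{C+\alpha}{1+\alpha}+O(\iota)$. Adding the bounded contribution of $\mathcal E^c$ gives

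$$\mathbb E\,\mathcal R_\alpha\Big(\frac{\tilde\theta}{1+\alpha}\Big)\le\frac{C+\alpha}{1+\alpha}\min\mathcal R_\alpha+O(\iota).$$

The implied constant depends only on $C$. Choosing $\iota$ small completes the proof. $\square$

## A.4. Proof of Theorems 4.1 and 5.1(ii)

*Proof.* **Hard distributions.** Take $w\in(0,1)$ with $w=O(1/p)$, $\ \sigma'\in(0,1]$, and $\mu\in[-1,1]^p$. To draw a record from $P_\mu$, first draw $H\sim\mathrm{Bernoulli}(w)$.

- If $H=1$, take $(\chi,\sigma'\sqrt p)$, where $\chi\in\{\pm1\}^p$ has independent coordinates and mean $\mu$.
- If $H=0$, take $(\chi'/\sqrt{1-w},\,0)$, where $\chi'$ is uniform on $\{\pm1\}^p$.

Then multiply the pair by an independent uniform sign. For large $n$ we have $\|x\|,|y|\le R_x$, and

$$\Sigma_x=I+w\mu\mu^\top+w\operatorname{diag}(1-\mu_j^2),\qquad b:=\mathbb E[xy]=\sigma'w\sqrt p\,\mu,\qquad \mathbb Ey^2=\sigma'^2wp .$$

In particular $\|b\|\le wp$, and for all $\alpha\ge0$,

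$$\mathcal R_\alpha(\theta)\ge\mathbb Ey^2-2\theta^\top b+\|\theta\|^2 .\tag{20}$$

Let $\hat\theta$ be any $(\varepsilon,\delta)$-DP estimator. By (20), replacing $\hat\theta$ by $0$ whenever $\|\hat\theta\|>2wp$ does not increase its risk. So we assume $\|\hat\theta\|\le2wp$.

**Fingerprinting.** Draw the $\mu_j$ independently with density proportional to $(1-\mu_j^2)^{a-1}$, where $a>0$. Then $\mathbb E\mu_j^2=1/(2a+1)$. The function $\psi_j(\mu)=\mathbb E_\mu\hat\theta_j$ is a polynomial, and differentiating the likelihood gives

$$(1-\mu_j^2)\,\partial_j\psi_j(\mu)=\mathbb E_\mu\Big[\hat\theta_j\sum_iH_i(\chi_{ij}-\mu_j)\Big].$$

Integrating by parts against the prior and summing over $j$ gives

$$2a\,\mathbb E[\hat\theta^\top\mu]=\sum_{i=1}^n\mathbb E[H_if_i(\hat\theta)],\qquad f_i(\theta)=\theta^\top(\chi_i-\mu).$$

Let $\hat\theta^{(i)}$ be the output when record $i$ is replaced by an independent copy. On the range of the estimator, $|f_i|\le4wp^{3/2}$. Condition on everything except the estimator's own randomness, and apply the DP inequality to the positive and negative parts of $f_i$. This gives

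$$\mathbb Ef_i(\hat\theta)\le\mathbb Ef_i(\hat\theta^{(i)})+(e^\varepsilon-1)\,\mathbb E|f_i(\hat\theta^{(i)})|+8\delta wp^{3/2}.$$

Given $\mu$, the vector $\hat\theta^{(i)}$ is independent of $(H_i,\chi_i)$. So given $H_i=1$, the variable $f_i(\hat\theta^{(i)})$ has mean zero and second moment at most $(2wp)^2$. Using $e^\varepsilon-1\le2\varepsilon$, we get

$$\mathbb E[H_if_i(\hat\theta)]\le w\cdot2wp\,(2\varepsilon+4\delta\sqrt p).$$

Since $\delta\sqrt p\to0$,

$$\mathbb E[\hat\theta^\top b]\le(wp)^2\cdot\frac{nw}{\sqrt p}\cdot\frac{2\varepsilon+o(1)}a .\tag{21}$$

**The regime $\beta>2/3$.** Fix $C'\in(1,C)$ and $\sigma'\in(0,\sigma)$. Let $w=C'/p$, and choose $a$ so that $1/(2a+1)=(C'-1)/C'$. By Chebyshev's inequality, the event

$$\mathcal G=\big\{\,\big|w\|\mu\|^2-(C'-1)\big|\le p^{-1/4}\big\}$$

has prior probability $1-o(1)$. The diagonal correction in $\Sigma_x$ has norm at most $w\to0$. So, uniformly on $\mathcal G$,

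$$\|\Sigma_x\|\to C',\qquad \|b\|^2\to\sigma'^2C'(C'-1),\qquad \|\theta^*\|^2\to\sigma'^2\,\frac{C'-1}{C'},$$

$$\min\mathcal R_\alpha=\mathbb Ey^2-b^\top(\Sigma_x+\alpha I)^{-1}b\to\sigma'^2C'\,\frac{1+\alpha}{C'+\alpha}.$$

In particular $\min\mathcal R_0\to\sigma'^2<\sigma^2$. Hence $P_\mu\in\mathcal P$ for all $\mu\in\mathcal G$ when $n$ is large.

The right side of (21) is $O(n/p^{3/2})=o(1)$. The variable $\hat\theta^\top b$ is bounded by a constant, so conditioning on $\mathcal G$ changes its mean by $o(1)$. By (20),

$$\mathbb E[\mathcal R_\alpha(\hat\theta)\mid\mathcal G]\ge\sigma'^2C'-o(1),$$

uniformly over estimators. For any fixed $\Gamma\ge1$, it follows that

$$\sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal R_\alpha(\hat\theta)-\Gamma\min\mathcal R_\alpha\big)\ge\sigma'^2C'\Big(1-\Gamma\,\frac{1+\alpha}{C'+\alpha}\Big)-o(1).$$

Taking $C'$ close to $C$ proves Theorem 5.1(ii). For $\alpha=0$ and $\Gamma=1$, the right side is $(C'-1)\sigma'^2-o(1)$. Letting $C'\uparrow C$ and $\sigma'\uparrow\sigma$ proves the first part of Theorem 4.1.

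**The regime $\beta<2/3$.** Take $a=\sigma'=1$ and $w=\sqrt p/(50n\varepsilon)$, so that $wp\to0$. We have $\Sigma_x\preceq(1+wp)I$, $\ \|\theta^*\|\le wp$ and $\mathcal R_0(\theta^*)\le wp$. Since $C>1$, every $P_\mu$ lies in $\mathcal P$ for large $n$. Moreover,

$$\|\hat\theta-\theta^*\|^2_{\Sigma_x}\ge b^\top\Sigma_x^{-1}b-2\hat\theta^\top b\ge\tfrac12\|b\|^2-2\hat\theta^\top b .$$

Using $\mathbb E\|b\|^2=(wp)^2/3$ and (21), the average error for large $n$ is at least

$$(wp)^2\Big(\frac16-\frac4{50}-o(1)\Big)\ge\frac{(wp)^2}{12}=\frac{p^3}{30000\,n^2\varepsilon^2}.\qquad\square$$

## A.5. Proof of Theorem 4.2

*Proof.* Let $\beta>2/3$. Theorem 3.4 gives $\limsup_n\mathfrak M_n\le(C-1)\sigma^2+\xi$ for every $\xi>0$. The matching lower bound is Theorem 4.1 when $C>1$, and it is trivial when $C=1$.

Let $\beta<2/3$. Run Algorithm 1 of Wang and Banerjee (2026) with $\alpha=0$, floor $c=1/2$, $R_\theta=1$ and $R_y=R_x$. It is $(\varepsilon,\delta)$-DP by their Lemma 3.2 and Theorem 3.3. Under $P\in\mathcal P$, no record is clipped. On the event $S\succeq I/2$, no boosting occurs, and the output is

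$$\Pi\big(\Pi(\theta^*+S^{-1}g)+\nu\zeta\big),\qquad \nu=\frac{12R_x^2\sqrt{2\log(1.25/\delta)}}{n\varepsilon}.$$

Here $g$ is as in Appendix A.3, and $\Pi$ is the projection onto the unit ball. This projection does not increase the distance to $\theta^*$. So the event contributes at most

$$C\big(4\,\mathbb E\|g\|^2+p\nu^2\big)\le C\big(4R_x^2/n+p\nu^2\big)$$

to the risk. On its complement the error is at most $4C$, and by (19) the complement has probability $o(1/n)$. This gives (1), which tends to zero under (A) when $\beta<2/3$. $\square$
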